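# Finite Termination and Sharp Iteration Bounds for the Boosted DC Algorithm in Least Trimmed Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thormann, Vuong, Zemkoho and Nguyen recently proposed the successive Boosted Difference of Convex Functions Algorithm (sBDCA) for Least Trimmed Squares (LTS). Their main theorem gives a linear or sublinear rate, depending on an unknown Łojasiewicz exponent, and local optimality provided that the limit has no tied residuals. We show that the unchanged algorithm always stops at an exact Karush–Kuhn–Tucker (KKT) point after finitely many iterations. Under a nondegeneracy condition that holds for almost all responses, we give an explicit bound on their number that is uniform over all starting points and linear in the convexity parameter ρ. A single dataset with 39 observations shows that the order ρ is optimal. Finally, for almost all data, ties do not occur and the output is a strict local minimiser.

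**Keywords**: Boosted DC Algorithm; Least Trimmed Squares; Finite Termination; Iteration Complexity

**Mathematics Subject Classification (2020)**: 62F35; 65K05; 90C26

## 1. Introduction

"Practically all the empirical evidence would lead us to conclude that finding locally optimal solutions is much easier than solving NP-hard problems" [Johnson et al. (1988)]. Robust regression relies on this experience, since LTS is usually computed by local search. A user of such a method needs to know whether it stops, how long it runs, and what it returns. We answer these questions for sBDCA. The following subsections recall the problem, review the available guarantees, and state our contributions.

### 1.1. Least Trimmed Squares and its Local Solution

LTS minimises the sum of the $h$ smallest squared residuals in a linear model [cf. Rousseeuw (1984)]. It is equivalent to a concave minimisation over a polytope whose vertices are the $h$-subsets [cf. Giloni and Padberg (2002); Nguyen and Welsch (2010)]. The concentration steps of Fast-LTS move between vertices, so they terminate by counting [cf. Rousseeuw and Van Driessen (2006)]. The sBDCA of Thormann et al. (2026) takes a projected gradient step and prolongs it to the boundary of the polytope. Its iterates range over a continuum, and counting is no longer possible.

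### 1.2. Existing Convergence Guarantees

Theorem 3.2 of Thormann et al. (2026) establishes descent and subsequential convergence to a KKT point, which is a local solution if its $h$th and $(h+1)$th squared residuals differ. The stated rate is linear or sublinear. For the linearly constrained BDCA, Aragón-Artacho et al. (2022) prove linear convergence on quadratic objectives. Abbaszadehpeivasti et al. (2025) bound the gradient norm in the unconstrained case. For concave minimisation without the line search, Felzenszwalb and Lee (2025) show that accumulation points are stationary even with large steps.

Finite results for gradient projection rest on constraint identification. Active constraints are identified if the iterates converge to a nondegenerate point [cf. Calamai and Moré (1987); Dunn (1987)]. Without nondegeneracy, a convergent sequence with vanishing projected gradients enters the face exposed by the limiting negative gradient [cf. Burke and Moré (1994)]. These results do not bound the time spent near other KKT points on the way. Moreover, under linear constraints a random start need not avoid saddle points [cf. Nouiehed et al. (2018)].

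To our knowledge, three things are therefore missing for sBDCA: (i) exact termination, (ii) a bound on its time that holds from every start, and (iii) local optimality without a hypothesis on the unknown limit.

### 1.3. Paper Contributions & Outline

Theorem 3.2 below supplies all three. Finite termination combines the exposed-face idea of Burke and Moré (1994) with concavity. The uniform bound uses the line search, and is false without it. Local optimality follows from a parity argument for polynomials. Theorem 3.3 then shows that the linear dependence on ρ is sharp, although every step goes all the way to the boundary.

Section 2 introduces the margin that governs our bound. Section 3 contains both theorems, and Section 4 concludes. A probability estimate is deferred to Appendix A.

## 2. The Concave Formulation and its Margin

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^\top$, let $y\in\mathbb R^n$, and let $1\le p\le h<n$. Put
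$$\Delta_h:=\{z\in[0,1]^n:\ \mathbf 1^\top z=h\},\qquad Z:=\operatorname{diag}(z),\qquad M(z):=X^\top ZX.$$
Throughout, **every $h$ rows of $X$ have rank $p$**. This says exactly that $M(z)$ is invertible on $\Delta_h$, which the analysis of Thormann et al. also uses. Define
$$\beta(z):=M(z)^{-1}X^\top Zy,\qquad r(z):=y-X\beta(z),\qquad f(z):=\sum_i z_i\,r_i(z)^2 .$$
LTS is the problem $\min_{\Delta_h}f$. We have $0\le f\le\|y\|^2$, and $g:=\nabla f$ has entries $g_i=r_i^2$ [cf. Thormann et al. (2026, Subsection 3.3)]. The design enters our bound through
$$\Lambda:=\max\{x_i^\top M(z)^{-1}x_i:\ z\in\Delta_h,\ 1\le i\le n\}.$$

**Lemma 2.1.** *For all $z,z'\in\Delta_h$,*
$$D(z,z'):=f(z)+g(z)^\top(z'-z)-f(z')\ \ge\ \|r(z)-r(z')\|_\infty^2/\Lambda .$$

*Proof.* Since $f(z)=g(z)^\top z$, we have $D=\sum_i z_i'r_i(z)^2-\sum_i z'_ir_i(z')^2$. By the normal equations at $z'$, this equals $b^\top M(z')b$ with $b:=\beta(z)-\beta(z')$. The Cauchy–Schwarz inequality gives $(x_i^\top b)^2\le\Lambda\, b^\top M(z')b$. ∎

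A point $z\in\Delta_h$ minimises a linear function with coefficient vector $c$ over $\Delta_h$ if and only if
$$\max_{i:\,z_i>0}c_i\ \le\ \min_{k:\,z_k<1}c_k. \tag{1}$$
The KKT points are those satisfying (1) with $c=g(z)$. A point that is not a vertex has at least two fractional entries, and cannot satisfy (1) strictly. If a KKT point satisfies (1) with a gap $\zeta>0$, then $g(z)^\top(z'-z)\ge\frac\zeta2\|z'-z\|_1$ on $\Delta_h$, so it is a strict local minimiser.

**Definition 2.2 (Margin).** A partition $(H,S,O)$ of $\{1,\dots,n\}$ is *admissible* if $|H|<h<|H|+|S|$. Its *face* consists of the $z\in\Delta_h$ that equal $1$ on $H$ and $0$ on $O$. A point of the face is a *boundary point* if $z_j\in\{0,1\}$ for some $j\in S$. Put
$$\Gamma(z):=\max_{i\in H\cup S}|r_i(z)|-\min_{i\in S\cup O}|r_i(z)|\ \ge 0 .$$
The *margin* $\gamma$ is the minimum of $\Gamma(z)$ over all admissible partitions and their boundary points.

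Thus $\gamma=0$ exactly when a KKT point lies on the boundary of a face on which its linearisation is constant. The condition $\gamma>0$ is nondegeneracy in the sense of Dunn (1987) at every KKT point. It permits fractional KKT points, which always have ties.

## 3. Termination and Complexity of sBDCA

The first subsection proves the main theorem. The second shows that its dependence on the convexity parameter is optimal. The third examines the roles of the line search and the initialisation.

### 3.1. The Algorithm and its Properties

Given $z_0\in\Delta_h$ and parameters $\rho_t$, Algorithm 1 of Thormann et al. (2026) repeats the following for $t=0,1,\dots$

1. Set $\eta_t:=1/(2\rho_t)$, $\tilde y_t:=P_{\Delta_h}(z_t-\eta_t\,g(z_t))$ and $d_t:=\tilde y_t-z_t$.
2. If $d_t=0$, stop.
3. Set $z_{t+1}:=\tilde y_t+\bar\lambda_td_t$, where $\bar\lambda_t\ge0$ is maximal subject to $z_{t+1}\in\Delta_h$.

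We use exact arithmetic and tolerance zero, since a positive tolerance only shortens the run. Any prescribed sequence with $0<\rho_t\le\bar\rho$ is allowed. This includes their rule $\rho_{t+1}=\min\{\max(\nu\rho_t,\rho_{\min}),\rho_{\max}\}$. Let $N$ be the first $t$ with $d_t=0$, and put $\delta_t:=f(z_t)-f(z_{t+1})$.

By its optimality conditions, the projection is characterised by
$$\tilde y_{t,i}=\min\bigl\{1,\max\{0,\ z_{t,i}-\eta_t(g_i(z_t)-\mu)\}\bigr\}, \tag{2}$$
where $\mu$ is any number for which these entries sum to $h$.

**Lemma 3.1.** *Let $t<N$. Then $\delta_t>0$. With $\ell_t:=\sqrt{\Lambda\delta_t}$ and $\varepsilon_t:=(2\rho_t\delta_t)^{1/4}$, there is $\tau_t>0$ such that:*

- (a) *$\|r(z_{t+1})-r(z_t)\|_\infty\le\ell_t$.*
- (b) *Weight $i$ increases only if $|r_i(z_t)|<\tau_t$, and decreases only if $|r_i(z_t)|>\tau_t$.*
- (c) *If $z_{t+1,i}>0$, then $|r_i(z_t)|\le\tau_t+\varepsilon_t$. If $z_{t+1,i}<1$, then $|r_i(z_t)|\ge\tau_t-\varepsilon_t$.*
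- (d) *Some index $j$ satisfies $z_{t,j}\ne z_{t+1,j}\in\{0,1\}$.*

*Proof.* Write $g_i=g_i(z_t)$. By (2), each nonzero $d_{t,i}$ has the sign of $\mu-g_i$. Some entry of $d_t$ is positive, so $\mu>0$. With $\tau_t:=\sqrt\mu$ we obtain (b). Since $\mathbf 1^\top d_t=0$,
$$\delta_t=(1+\bar\lambda_t)\sum_i|d_{t,i}|\,|g_i-\mu|+D(z_t,z_{t+1}). \tag{3}$$
Lemma 2.1 now gives $\delta_t>0$ and (a).

Suppose $|r_i(z_t)|>\tau_t+\varepsilon_t$, so that $g_i-\mu>\varepsilon_t^2$. If $\tilde y_{t,i}>0$, then $|d_{t,i}|=\eta_t(g_i-\mu)$, and (3) gives $\delta_t>\eta_t\varepsilon_t^4=\delta_t$. Hence $\tilde y_{t,i}=0$. As $d_{t,i}\le0$, also $z_{t+1,i}=0$. The second half of (c) is symmetric. If (d) failed, $\bar\lambda_t$ could be increased. ∎

Part (d) is the contribution of the line search, because it places the next iterate on the boundary of a face.

**Theorem 3.2 (Termination and Output of sBDCA).**

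- (i) *For every $y$ and every $z_0$, the number $N$ is finite and $z_N$ is a KKT point.*
- (ii) *If $\gamma>0$, then for every $z_0$,*
$$N\ \le\ 1+f(z_0)\cdot\max\Bigl\{\frac{1024\,\bar\rho}{\gamma^4},\ \frac{64\,\Lambda}{\gamma^2}\Bigr\},\qquad\text{where } f(z_0)\le\|y\|^2. \tag{4}$$
- (iii) *Suppose every $h-p$ rows of $X$ have rank $p$, and put $\Lambda_0:=\max\{x_i^\top(X_H^\top X_H)^{-1}x_i: |H|=h-p,\ 1\le i\le n\}$. If $y\sim\mathcal N(\bar y,\sigma^2I_n)$ with arbitrary $\bar y\in\mathbb R^n$, then for all $\varepsilon>0$,*
$$\mathbb P(\gamma\le\varepsilon)\le(2n)^{2p+4}(1+\Lambda_0)\,\varepsilon/\sigma .$$
*In particular, $\gamma>0$ for almost every $y$.*
- (iv) *Fix $z_0$ and $(\rho_t)$, and suppose $\min_{\Delta_h}f>0$. For almost every $c\in(0,\infty)^n$, the run on the rescaled data $(c_ix_i,c_iy_i)$ ends at a vertex that is a strict local minimiser for those data. If $h>p$, the same conclusion holds without rescaling for Lebesgue-almost every $(X,y)$.*
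- (v) *Let $\gamma>0$. If $z_N$ is a vertex, it is a strict local minimiser. Otherwise, restart from any vertex that agrees with the integral entries of $z_N$, and repeat. This reaches a strict local minimiser, and (4) bounds the total number of iterations and restarts.*

*Proof.*

**(i)** Suppose $N=\infty$. Then $f(z_t)$ decreases strictly to some $f^*$, so $\delta_t\to0$ and $\varepsilon_t\to0$. Choose a subsequence along which $z_t\to z^*$ and the two sets $\{i:z_{t+1,i}>0\}$ and $\{k:z_{t+1,k}<1\}$ are constant. For $i$ and $k$ in these sets, Lemma 3.1(c) gives $|r_i(z_t)|\le|r_k(z_t)|+2\varepsilon_t$. In the limit, $g_i(z^*)\le g_k(z^*)$.

By (1), for each $t$ in the subsequence, $z_{t+1}$ minimises $g(z^*)^\top z$ over $\Delta_h$. Lemma 2.1 yields
$$f(z_{t+1})\le f(z^*)+g(z^*)^\top(z_{t+1}-z^*)\le f(z^*)=f^*,$$
which contradicts strict decrease. Finally, $d_N=0$ and (2) imply (1) for $c=g(z_N)$.

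**(ii)** We show that, whenever $t+1<N$,
$$\delta_t+\delta_{t+1}\ \ge\ \delta_*:=\min\Bigl\{\frac{\gamma^4}{512\,\bar\rho},\ \frac{\gamma^2}{32\,\Lambda}\Bigr\}. \tag{5}$$
Let $S$ consist of the indices that are fractional in $z_{t+1}$ or change between $z_{t+1}$ and $z_{t+2}$. Let $H$ and $O$ be the remaining indices of weight $1$ and $0$. In that step some weight increases and some weight, say the $k$th, decreases. Hence $0<\sum_{i\in S}z_{t+1,i}<|S|$, so the partition is admissible. By Lemma 3.1(d), $z_{t+2}$ is a boundary point of its face.

If $z_{t+1,i}>0$, parts (a) and (c) of the lemma give
$$|r_i(z_{t+1})|\le\tau_t+\varepsilon_t+\ell_t. \tag{6}$$
In particular, (6) holds for $k$. If $i\in S$ and $z_{t+1,i}=0$, then weight $i$ increases, so $|r_i(z_{t+1})|<\tau_{t+1}<|r_k(z_{t+1})|$ by (b). Thus (6) holds on all of $H\cup S$. Symmetrically, $|r_i(z_{t+1})|\ge\tau_t-\varepsilon_t-\ell_t$ on $S\cup O$. One more application of (a) gives
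$$\gamma\le\Gamma(z_{t+2})\le2(\varepsilon_t+\ell_t+\ell_{t+1}).$$
If (5) failed, we would have $\varepsilon_t<\gamma/4$ and $\ell_t+\ell_{t+1}\le\sqrt{2\Lambda(\delta_t+\delta_{t+1})}<\gamma/4$, a contradiction.

Summing (5) over disjoint pairs gives $f(z_0)-f(z_N)\ge(N-1)\delta_*/2$, which implies (4).

**(iii)** See Appendix A.

**(iv)** Put $w_i:=c_i^2$. For the rescaled data, $\beta$ is a rational function of $(z,w)$, and $g_i=w_i(y_i-x_i^\top\beta)^2$.

The *record* of a run lists, for each $t<N$, the entries of $\tilde y_t$ equal to $0$, those equal to $1$, and one index $j$ from Lemma 3.1(d) with its value $z_{t+1,j}$. By (i), there are countably many records.

Fix a record, and let $W$ be the set of $w$ that produce it. On $W$, each step is given by a fixed rational formula. Indeed, either $\tilde y_t$ is a known vertex, or $\mu$ solves a known linear equation obtained by summing (2). Moreover,
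$$z_{t+1}=z_t+\frac{z_{t+1,j}-z_{t,j}}{d_{t,j}}\,d_t .$$
By induction, $y_i-x_i^\top\beta(z_N)=P_i(w)/Q(w)$ on $W$, where $P_i$ and $Q$ are polynomials and $Q$ has no zero on $W$.

For $i\ne k$, a tie $g_i(z_N)=g_k(z_N)$ makes $w$ a root of
$$w_iP_i^2-w_kP_k^2 .$$
The first term, if nonzero, has odd degree in $w_i$. The second, if nonzero, has even degree in $w_i$. So this polynomial vanishes identically only when $P_i=P_k=0$. Outside a null set of $w$, and hence of $c$, ties at $z_N$ therefore occur only between zero residuals.

Since $f(z_N)>0$, the left side of (1) at $z_N$ is positive. Two fractional entries would tie at this value, so $z_N$ is a vertex. For the same reason (1) is strict, and $z_N$ is a strict local minimiser.

If $h>p$, almost every $(X,y)$ satisfies the rank condition and $\min f>0$, and rescaling preserves both properties. Let $B$ be the set of such data for which the conclusion fails. It is a countable union of semialgebraic sets, hence measurable. By the above and Fubini's theorem, the preimage of $B$ under rescaling by $c$ is null for almost every $c$. Rescaling is an invertible linear map, so $B$ is null.

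**(v)** Suppose $z_N$ is a vertex and (1) holds with equality, attained at $i$ and $k$. Then $S=\{i,k\}$ gives a boundary point with $\Gamma=0$, which is excluded. So $z_N$ is a strict local minimiser.

If $z_N$ is not a vertex, let $S$ be its set of fractional indices. Then $\Gamma(z_N)=0$. The restart vertex $v$ is a boundary point of the same face, so $\gamma\le\Gamma(v)\le2\|r(v)-r(z_N)\|_\infty$. As $g(z_N)^\top(v-z_N)=0$, Lemma 2.1 gives
$$f(z_N)-f(v)\ge\gamma^2/(4\Lambda)\ge\delta_*.$$
After $R$ restarts and $R+1$ runs of total length $L$, the proof of (ii) therefore yields $f(z_0)\ge(L-R-1)\delta_*/2+R\delta_*$. Hence $L+R\le1+2f(z_0)/\delta_*$. ∎

Part (iii) allows an intercept and arbitrary outliers in $\bar y$. Its rank condition holds for designs in general position with $h\ge2p$. Also $\Lambda\le\Lambda_0$, because $M(z)\succeq x_ix_i^\top/\Lambda_0$ at the vertices and hence on $\Delta_h$. For fixed $p$, with probability at least $1-\alpha$, all starting points therefore lead to termination in a number of iterations polynomial in $n$, $\|y\|$, $\Lambda_0$, $\bar\rho$, $1/\sigma$ and $1/\alpha$.

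### 3.2. Influence of the Convexity Parameter

A large $\rho_t$ shortens the projected step, but the line search prolongs it to the boundary regardless. One might therefore expect a bound that is free of $\bar\rho$. We show that there is none, because two identical observations can block the line search in turn. The effect resembles the jamming of feasible direction methods found by Wolfe (1972).

Take $p=3$, $n=39$ and $h=33$, and let $e_1,e_2,e_3$ be the unit vectors.

| Observation | $(x_i,y_i)$ | Number |
|---|---|---|
| anchor | $(e_k,-1/20)$ | ten for each $k$ |
| high, with weight $u_k$ | $(e_k,1)$ | one for each $k$ |
| low, with weight $v_k$ | $(e_k,0)$ | one for each $k$ |
| twin | $(0,1)$ | two |
| ballast | $(0,2)$ | one |

**Theorem 3.3 (Sharpness).** *These data satisfy the rank condition and $\gamma>1/2$. There is $\theta>0$ such that, for every sufficiently large $\rho$, some $z_0\in\Delta_h$ gives $N>\theta\rho$ whenever all $\rho_t\ge\rho$. In particular, for $\rho_t\equiv\rho\to\infty$,*
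$$\max_{z_0\in\Delta_h}N=\Theta(\rho).$$

*Proof.* **Step 1: the margin.** Every $z\in\Delta_h$ has $\sum_i(1-z_i)=6$, so each group of anchors has weight at least $4$. This gives the rank condition and $-1/20\le\beta_k(z)\le1/5$. The 33 anchors and low observations thus have $|r_i|\le1/4$, while the other six have $|r_i|\ge4/5$. An admissible partition has $|H\cup S|\ge34$ and $|S\cup O|\ge7$. Hence $\gamma\ge4/5-1/4$, and (4) gives the upper bound.

**Step 2: an attracting cycle.** Let $\kappa\in(1/2,1)$ solve $\kappa(\kappa+1)(\kappa+2)=2$, and put
$$\Psi(a):=a-\frac{3+2\kappa}{|a|}+\frac{2+\kappa}{a^2}.$$
Substitution gives $\Psi(1)=-\kappa$, $\Psi(-\kappa)=1$ and $\Psi'(1)=0$. Let
$$I_+:=[1-\alpha^2,1+\alpha^2],\qquad I_-:=[-\kappa-\alpha^3,-\kappa+\alpha^3].$$
Then $\Psi=-\kappa+O(\alpha^4)$ on $I_+$, and $\Psi=1+O(\alpha^3)$ on $I_-$. Fix $\alpha>0$ so small that $1/2<|a|<2$ on both intervals and, for some $\zeta>0$,
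$$\Psi(I_\pm)+[-\zeta,\zeta]\subseteq I_\mp. \tag{7}$$

**Step 3: the starting point.** Put $\omega:=1/\rho$. When all anchors have weight $1$, we have
$$\beta_k=\frac{u_k-1/2}{m_k},\qquad\text{where } m_k:=10+u_k+v_k .$$
Set $b_k:=\beta_k/m_k$. The mean of $g_i$ over the nine other observations is
$$\mu=1-\tfrac29\sum_k(\beta_k-\beta_k^2)=:1+\omega^5a, \tag{8}$$
and this defines $a$.

Let $m_k^0:=21/2+k/20$, and let $b^0$ solve
$$\sum_k m_k^0b_k^0=-\tfrac92\,\omega^5,\qquad\sum_k b_k^0=\tfrac92(3+2\kappa)\,\omega^4,\qquad\sum_k\frac{b_k^0}{m_k^0}=\tfrac92(2+\kappa)\,\omega^3. \tag{9}$$
This is a scaled Vandermonde system with fixed distinct nodes. So $|b_k^0|\le B\omega^3$ for $\omega\le1$, with an absolute constant $B$.

Give the anchors weight $1$, the twins weights $(0,1-\omega^6)$, and the ballast weight $1/5+\omega^6$. Set
$$u_k:=\tfrac12+(m_k^0)^2b_k^0,\qquad v_k:=\tfrac k{20}-(m_k^0)^2b_k^0 .$$
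These weights sum to $33$ and are feasible for small $\omega$. They give $m_k=m_k^0$, $b_k=b_k^0$ and $a_0=1+O(\omega)\in I_+$.

**Step 4: the induction.** We claim that, for suitable constants $C$ and $\theta\le1/400$ and all small $\omega$, the following hold for $0\le t\le\theta/\omega$.

- (A) All anchors have weight $1$. For even $t$, $a_t\in I_+$ and the twins have weights $(0,1-\omega^6)$. For odd $t$, $a_t\in I_-$ and they have weights $(\omega^6,1)$.
- (B) The other seven weights are within $8t\omega$ of their initial values, and $|b_k-b_k^0|\le Ct\omega^5$.

Both hold at $t=0$. Assume them at $t$. For small $\omega$ we then have $|b_k|\le2B\omega^3$ and $10\le m_k\le12$.

Put $q_i:=0$ for the anchors and $q_i:=\mu-g_i$ otherwise, with $\mu$ from (8). Then $\mathbf 1^\top q=0$ and $\|q\|_\infty\le4$. Let $s:=\omega/|a_t|$, so that $\eta_t\le\omega/2<s<2\omega$.

Both twins have $sq_i=\omega^6\operatorname{sign}(a_t)$. Their weights therefore lie in $(0,1)$ on the open segment from $z_t$ to $z_t+sq$, and one of them reaches a bound at its end. The other seven weights stay in $(0,1)$, because $8(t+1)\omega\le1/50+8\omega$. The anchors have $g_i<\mu$. Hence (2) gives $\tilde y_t=z_t+\eta_tq\ne z_t$, and the line search gives
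$$z_{t+1}=z_t+sq .$$
This proves the assertions about the weights at $t+1$.

It remains to control $b_k$ and $a$. Drop the index $k$ and mark new values by a prime. Then
$$u'-u=s(2\beta-\beta^2+\omega^5a_t)=2s\beta+O(\omega^6),\qquad m'-m=s+O(\omega^4).$$
Consequently,
$$\beta'=\beta\,\frac{m+2s}{m+s}+O(\omega^6)=\beta+sb-s^2\frac bm+O(\omega^6), \tag{10}$$
$$b'=b\,\frac{m(m+2s)}{(m+s)^2}+O(\omega^6)=b+O(\omega^5). \tag{11}$$
The implied constants depend only on $B$. Taking $C$ to be the constant in (11) proves (B) at $t+1$.

By (9) and (B) at $t$,
$$\tfrac29\sum_k b_k=\bigl(3+2\kappa+O(\theta)\bigr)\omega^4,\qquad\tfrac29\sum_k\frac{b_k}{m_k}=\bigl(2+\kappa+O(\theta)\bigr)\omega^3 .$$
Insert (10) into (8), and use that $\beta_k^2$ and $(\beta_k')^2$ are $O(\omega^6)$. Since $s=\omega/|a_t|$, we obtain
$$a_{t+1}=\Psi(a_t)+O(\theta+\omega),$$
with an absolute constant. Choose $\theta$, and then $\omega$, so small that the error is at most $\zeta$. Then (7) proves (A) at $t+1$. Thus $d_t\ne0$ for all $t\le\theta\rho$. ∎

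Multiplying $y$ by $\epsilon$ has the same effect on the iterates as dividing every $\rho_t$ by $\epsilon^2$. Hence, for any fixed parameters of the original algorithm, **no function of $n$ and $p$ bounds $N$**. In contrast, Step 1 shows that one concentration step solves this instance from every $z\in\Delta_h$.

The two theorems also separate fixed from successive DC decompositions. Let $\nu<1$ and $\rho_{\min}\le\rho_0\le\rho_{\max}$. Then $\rho_t=\rho_{\min}$ after $\lceil\log(\rho_0/\rho_{\min})/\log(1/\nu)\rceil$ iterations, and (4) applies from there with $\bar\rho=\rho_{\min}$. For fixed $\nu$ and $\rho_{\min}$, the worst case thus falls from order $\rho_0$ to $O(\log\rho_0)$.

### 3.3. Influence of the Line Search & the Initialisation

Consider the toy example $h=2$, $X=(1,1,0)^\top$ and $y=(1,-1,1/2)^\top$, for which $\gamma=1/2$. On the edge $z=(1/2+\xi,\,1/2-\xi,\,1)$ we have $f=5/4-4\xi^2$. So $\xi=0$ is a KKT point but not a local minimiser.

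Without the line search, each step multiplies a small $\xi$ by $1+2/\rho_t$. For constant $\rho_t$, the number of iterations is then unbounded as $\xi\to0$. Hence Theorem 3.2(ii) is false for the unboosted algorithm.

Now start sBDCA at the barycentre. The first two squared residuals are equal and exceed the third, so the run ends at $(1/2,1/2,1)$. This persists for all nearby $y$. Noise in the response alone therefore cannot replace the rescaling in (iv) or the restart in (v).

Finally, (4) permits starting points that depend on the data. It thus applies to the final, unpreconditioned phase of Algorithm 2 in Thormann et al. (2026).

## 4. Conclusions

We replaced the linear or sublinear rate of sBDCA by finite termination for all responses and starting points. For data with positive margin, we obtained an explicit bound that is uniform in the start and has optimal order in the convexity parameter. We also removed the no-ties hypothesis for almost all data.

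Three questions remain open. First, we do not know whether a uniform bound survives when $\gamma=0$. Second, the exponent of $n$ in Theorem 3.2(iii) grows with $p$, so this estimate does not explain the speed observed in high dimensions. Third, for designs with an intercept, our proof of local optimality needs either an arbitrarily small random rescaling of the rows or the restart rule. It would be useful to know whether generic covariates suffice.

## References

1. Abbaszadehpeivasti, H., de Klerk, E. and Taylor, A. (2025). On the convergence rate of the boosted difference-of-convex algorithm (DCA). arXiv:2510.16569.
2. Aragón-Artacho, F. J., Campoy, R. and Vuong, P. T. (2022). The boosted DC algorithm for linearly constrained DC programming. *Set-Valued Var. Anal.* 30, 1265–1289.
3. Arthur, D., Manthey, B. and Röglin, H. (2009). k-means has polynomial smoothed complexity. arXiv:0904.1113.
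4. Burke, J. V. and Moré, J. J. (1994). Exposing constraints. *SIAM J. Optim.* 4, 573–595.
5. Calamai, P. H. and Moré, J. J. (1987). Projected gradient methods for linearly constrained problems. *Math. Program.* 39, 93–116.
6. Dunn, J. C. (1987). On the convergence of projected gradient processes to singular critical points. *J. Optim. Theory Appl.* 55, 203–216.
7. Felzenszwalb, P. and Lee, H. (2025). Projected subgradient ascent for convex maximization. arXiv:2511.00741.
8. Giloni, A. and Padberg, M. (2002). Least trimmed squares regression, least median squares regression, and mathematical programming. *Math. Comput. Modelling* 35, 1043–1060.
9. Johnson, D. S., Papadimitriou, C. H. and Yannakakis, M. (1988). How easy is local search? *J. Comput. System Sci.* 37, 79–100.
10. Nguyen, T. D. and Welsch, R. (2010). Outlier detection and least trimmed squares approximation using semi-definite programming. *Comput. Statist. Data Anal.* 54, 3212–3226.
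11. Nouiehed, M., Lee, J. D. and Razaviyayn, M. (2018). Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024.
12. Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* 79, 871–880.
13. Rousseeuw, P. J. and Van Driessen, K. (2006). Computing LTS regression for large data sets. *Data Min. Knowl. Discov.* 12, 29–45.
14. Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms. *J. ACM* 51, 385–463.
15. Thormann, M.-L., Vuong, P. T., Zemkoho, A. B. and Nguyen, T.-D. (2026). Faster than Fast-LTS: Robust regression and outlier detection with DC programming. arXiv:2606.28974.
16. Wolfe, P. (1972). On the convergence of gradient methods under constraint. *IBM J. Res. Develop.* 16, 407–411.

## A. The Margin under Gaussian Noise

This appendix proves Theorem 3.2(iii). Bounding the smallest decrease over a few iterations by a union bound is a standard device of smoothed analysis [cf. Spielman and Teng (2004); Arthur et al. (2009)]. We use one Gaussian fact: a vector with covariance $\sigma^2I$ lies within distance $b$ of a fixed proper affine subspace with probability at most $b/\sigma$.

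Suppose $\gamma\le\varepsilon$. Choose an admissible partition and a boundary point $z$ with $\Gamma(z)\le\varepsilon$, where $z_j\in\{0,1\}$ and $j\in S$. Let $\tau$ be the midpoint of the maximum and the minimum that define $\Gamma(z)$.

Move every index with $\bigl||r_i|-\tau\bigr|\le\varepsilon/2$ into $S$. The partition remains admissible, and $z$ remains a boundary point. Now $|r_i|<\tau$ on $H$, $|r_i|>\tau$ on $O$, and
$$r_S=\tau s+e,\qquad s\in\{\pm1\}^S,\quad\|e\|_2\le\sqrt n\,\varepsilon/2 .$$

**Case 1: $|S|\ge p+2$.** Take $S'\subseteq S$ of size $p+2$. Then $y_{S'}$ lies within $\sqrt n\,\varepsilon/2$ of the proper subspace spanned by $s_{S'}$ and the columns of $X_{S'}$. There are at most $(2n)^{p+2}$ choices of $(S',s_{S'})$. This case therefore has probability at most $(2n)^{p+2}\sqrt n\,\varepsilon/(2\sigma)$.

**Case 2: $|S|\le p+1$.** Admissibility gives $|H|\ge h-p$, so $M_H:=X_H^\top X_H$ is invertible. Put $\beta_H:=M_H^{-1}X_H^\top y_H$ and $K:=X_SM_H^{-1}X_S^\top$. Then $\|K\|\le\operatorname{tr}K\le n\Lambda_0$. The normal equations give $\beta(z)=\beta_H+M_H^{-1}X_S^\top Z_Sr_S$, and hence
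$$y_S=X_S\beta_H+\tau s+K\operatorname{diag}(s)\,w+(I+KZ_S)e,\qquad w:=\tau z_S .$$
The pair $(\tau,w)$ satisfies $\mathbf 1^\top w=(h-|H|)\tau$ and $w_j=z_j\tau$. These equations are independent because $|S|\ge2$, so they define a linear space of dimension $|S|-1$. Thus $y_S$ lies within $(1+n\Lambda_0)\sqrt n\,\varepsilon/2$ of a proper affine subspace that depends only on $(S,s,j,z_j)$, $H$ and $y_H$.

There are at most $2(2n)^{p+1}$ choices of $(S,s,j,z_j)$, as one sees by listing $p+1$ signed indices, with repetitions allowed and $j$ first. Fix one choice and condition on the responses outside $S$.

The set $H$ is determined by the open cell containing $(\beta(z),\tau)$ in the arrangement of the hyperplanes $y_i-x_i^\top\beta=\pm\tau$, $i\notin S$, in $\mathbb R^{p+1}$. This arrangement does not depend on $y_S$. It has at most $\sum_{k\le p+1}\binom{2n-4}{k}\le(2n)^{p+1}$ open cells. Since $y_S$ is independent of the conditioning, Case 2 has probability at most
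$$(2n)^{2p+2}(1+n\Lambda_0)\sqrt n\,\varepsilon/\sigma .$$

The two bounds sum to at most $(2n)^{2p+4}(1+\Lambda_0)\,\varepsilon/\sigma$. ∎
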